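\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Deterministic Worst-Case Complexity of Primal-Dual Splitting for Each Linear Operator, with and without Variable Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} Fix a bounded linear operator $L$ between real Hilbert spaces, with singular values $s_j(L)$. We consider the minimization of $f+g\circ L$, where $f$ and $g$ are unknown convex functions, $g$ is $R'$-Lipschitzian, and some minimizer has norm at most $R$. We prove that the number of proximal evaluations that a deterministic method needs in the worst case to reach accuracy $\eps$ is, up to absolute additive and multiplicative constants,
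\[
\inf_{\lambda>0}\Big\{\frac{\lambda RR'}{\eps}+\sum_{j\ge1}\ln^+\frac{s_j(L)}{\lambda}\Big\}.
\]
The lower bound holds even if $L$ is known and each evaluation uses an arbitrary, adaptively chosen metric. The upper bound is attained with ordinary resolvents by a variant of Tseng's algorithm, which also applies to monotone inclusions. Its iterations involve finite-dimensional convex programs, whose cost is not counted. In this model, variable metric resolvents therefore gain at most a constant factor, and the classical rate $O(1/N)$ can be improved exactly when $L$ is compact.

\section{Introduction}

Many models in imaging and learning couple two nonsmooth terms through a linear operator. Primal-dual splitting methods treat each term through its own resolvent and apply the linear operator explicitly. Throughout, $\Hc$ and $\Gc$ are real Hilbert spaces and $L:\Hc\to\Gc$ is a nonzero bounded linear operator. We study two standard problems \cite{BAC,CP12}.

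\medskip
\textbf{Problem 1} Given maximally monotone operators $A:\Hc\to2^{\Hc}$ and $B:\Gc\to2^{\Gc}$, and a monotone $\beta$-Lipschitzian operator $C:\Hc\to\Hc$ with $\beta\ge0$, find $(x,v)$ such that
\begin{equation}\label{KT}
(0,0)\in(Ax+Cx+L^*v)\times(B^{-1}v-Lx).
\end{equation}
Then $x$ solves $0\in Ax+L^*BLx+Cx$ and $v$ solves the dual inclusion.

\medskip
\textbf{Problem 2} Let $f:\Hc\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, let $g:\Gc\to\R$ be convex and $R'$-Lipschitzian, and let $h:\Hc\to\R$ be convex with a $\beta$-Lipschitzian gradient. Suppose that
\[
F=f+g\circ L+h
\]
has a minimizer of norm at most $R$. Given $R,R',\eps>0$, find $\hat x$ with $F(\hat x)-\min F\le\eps$.

\medskip
Tseng's algorithm \cite{Tseng} applies to both problems, and so does its version with extrapolation from the past \cite{Popov,MT,Bohm}. Put $T=RR'/\eps$. For $h=0$, the classical methods need $O(1+\|L\|T)$ iterations \cite{Nem04,Nes05,ChP}. Variable metrics have been introduced in the hope of doing better \cite{CV,Vu}. Tongnoi \cite{Tongnoi} combined them with extrapolation from the past and error terms, and proved weak convergence of the resulting primal-dual schemes. In the deblurring experiments of that paper, none of the metrics tried needed fewer iterations than the identity. This raises two questions. How fast can a splitting method be for a given $L$, if all its metrics are chosen as well as possible? And are variable metric resolvents, which are usually hard to compute, needed to reach that speed?

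We answer both questions for deterministic methods, in the worst case over unknown $f$ and $g$, with $h=0$. Set $\ln^+t=\max\{0,\ln t\}$ and
\begin{equation}\label{defN}
\Lambda_L(\lambda)=\sum_{j\ge1}\ln^+\frac{s_j(L)}{\lambda},\qquad
\Nc_L(T)=\inf_{\lambda>0}\{\lambda T+\Lambda_L(\lambda)\}.
\end{equation}
Our main result, Theorem \ref{main}, has two parts, both with absolute constants.
\begin{enumerate}
\item Problem 2 can be solved with $O(1+\Nc_L(T))$ ordinary proximal evaluations and products with $L$ and $L^*$. No information on $L$, not even its norm, is needed in advance.
\item Every deterministic method needs at least $\Nc_L(T)/2218-1$ evaluations. This holds even if it knows $L$ and can, in a single evaluation, minimize the sum of $f$ (or $g$) and \emph{any} closed strongly convex function of its choice.
\end{enumerate}
For example, the optimal error after $N$ evaluations has order $N^{-1-\alpha}$ when $s_j(L)\asymp j^{-\alpha}$. The upper bound extends to Problem 1 and to $h\ne0$ with an additional term $\beta R^2/\eps$, for which we claim no optimality. All bounds count operator evaluations and not arithmetic operations.

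The closest lower bound is due to Woodworth and Srebro \cite{WS}. They obtain order $1/\eps$ for sums of Lipschitzian convex functions with ordinary proximal oracles, in a dimension that grows with the number of evaluations. High dimension is also used in the bounds of Arjevani and Shamir \cite{AS} for distributed methods with local subproblems. Ouyang and Xu \cite{OX} count products with a matrix chosen by the adversary. In our lower bound $L$ is prescribed, the dimension may be small, and the metrics are arbitrary. We use a resisting oracle in the sense of \cite{NY}. Its state is controlled by Vaidya's volumetric barrier \cite{Vaidya}, which here serves the adversary instead of the algorithm.

Spectral decay or low-dimensional structure has been used to save gradient evaluations and matrix-vector products in \cite{Liu,KOS,Gladin}. The transition between dimension-free and cutting plane bounds is studied in \cite{RN,AllDim}. Those savings do not by themselves bound the number of resolvents of two unknown nonsmooth terms. Our algorithm combines two known ideas. The first, from projective splitting \cite{ES,ACS}, is that a primal-dual step yields a separating half-space for every stepsize. The second is the method of inscribed ellipsoids \cite{TKE}. We replace its volume by a Gaussian relative entropy, a cost also used in confidence-weighted learning \cite{DCP}, so that it works in any dimension.

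Section 2 collects the tools. Section 3 presents the algorithm, and Section 4 applies it to Problem 1. Section 5 contains the main theorem, and Section 6 discusses image deblurring.

\section{Preliminaries}

We use the notation of \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$, $\|x\|_W=\inner{Wx}{x}^{1/2}$, and $\succcurlyeq$ is the Loewner order. We write $u\otimes u$ for the operator $x\mapsto\inner ux u$. The singular values of a bounded operator $L$ are
\begin{equation}\label{maxmin}
s_j(L)=\sup_{\dim X=j}\ \min_{x\in X,\ \|x\|=1}\|Lx\|,
\end{equation}
with $s_j(L)=0$ if $j>\dim\Hc$. The next two lemmas are standard.

\begin{lemma}[\cite{GK}]\label{sv}
\begin{enumerate}[label=(\roman*)]
\item $s_j(L)$ is the distance from $L$ to the operators of rank less than $j$. Let $s_\infty=\lim_j s_j(L)$. Then $s_\infty=0$ if and only if $L$ is compact. The spectrum of $|L|=(L^*L)^{1/2}$ in $(s_\infty,+\infty)$ consists of eigenvalues, which are, with multiplicity, the numbers $s_j(L)>s_\infty$.
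\item For matrices, $\prod_{j\le k}s_j(M_1M_2)\le\prod_{j\le k}s_j(M_1)s_j(M_2)$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{BC,HUL}]\label{cvx}
Let $\varphi:\Hc\to\R$ be convex and continuous.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is maximally monotone and strongly monotone, then $\partial\varphi+Q$ has a zero.
\item If $\varphi$ is the maximum of a compact convex finite-dimensional family of continuous affine functions, then $\partial\varphi(x)$ is the set of slopes of the members that attain the maximum at $x$.
\end{enumerate}
\end{lemma}

For inclusions we measure accuracy by certificates, as in \cite{NOR}.

\begin{definition}\label{cert}
Let $M:\Hc\to2^{\Hc}$ be monotone and let $Z\subset\Hc$. A convex combination $\bar p=\sum_i\theta_ip_i$ is an \emph{$\eps$-solution for $M$ on $Z$} if there are $u_i\in Mp_i$ such that
\[
(\forall w\in Z)\quad\sum_i\theta_i\inner{u_i}{p_i-w}\le\eps .
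\]
\end{definition}

By monotonicity, this implies the usual gap bound: $\inner{u}{\bar p-w}\le\eps$ for all $w\in Z$ and $u\in Mw$.

Let $\mathcal W$ be the set of positive invertible self-adjoint operators $W$ on $\Hc$ such that $W-\Id$ has finite rank. The numbers $\tr(W-\Id)$ and $\det W$ are computed on any finite-dimensional subspace containing the range of $W-\Id$. Fix $\rho>0$. To $(x,W)\in\Hc\times\mathcal W$ we attach an ellipsoid and a cost,
\[
\Ec(x,W)=\{x+\rho W^{1/2}y:\|y\|\le1\},\qquad
\Phi(x,W)=\frac{\|x\|^2}{\rho^2}+\tr(W-\Id)-\ln\det W .
\]
The support function of $\Ec(x,W)$ is $u\mapsto\inner ux+\rho\|u\|_W$, and $\Phi(x,W)\ge\|x\|^2/\rho^2$.

\begin{definition}
Let $P$ be an intersection of finitely many closed half-spaces, with nonempty interior. Put $\mu(P)=\inf\{\Phi(x,W):\Ec(x,W)\subset P\}$. We call $x$ a \emph{center} of $P$ if some $\Ec(x,W)\subset P$ has cost at most $\mu(P)+1/200$.
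\end{definition}

The number $\mu(P)$ is finite, since $W$ may be taken small on the span of the normals of $P$. Hence centers exist, and they are interior points. The origin is a center of $\Hc$, and $\mu(\Hc)=0$.

\begin{lemma}\label{cut}
Let $x$ be a center of $P$, let $u\ne0$, and let $x'$ be a center of $P'=\{y\in P:\inner u{y-x}\le0\}$. Then
\[
\mu(P')\ge\mu(P)+\frac1{10}\Big(1+\frac{\|x'-x\|}{\rho}\Big).
\]
\end{lemma}

\begin{proof}
We may take $\rho=1$. Let $W$ and $W'$ be operators associated with the two centers. Put
\[
d=x'-x,\quad E=W'^{1/2},\quad \Theta=(E^{-1}WE^{-1})^{1/2},\quad q(\theta)=\frac{1+6\theta+\theta^2}{8}.
\]
Then $W=E\Theta^2E$ and $\theta\le q(\theta)\le(1+\theta^2)/2$. Define
\[
\bar x=\frac{x+x'}2,\qquad \bar W=Eq(\Theta)E+\frac1{12}\,d\otimes d .
\]
Let $X$ be a finite-dimensional subspace containing $d$ and the ranges of $W-\Id$ and $W'-\Id$. The operators $E$, $\Theta$ and $\bar W$ equal the identity on $X^\perp$, so $\bar W\in\mathcal W$.

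We first show that $\Ec(\bar x,\bar W)\subset P$. For $y\in\Hc$, put $a=\|y\|_W$, $b=\|y\|_{W'}$, $t=\inner yd/2$ and $e=(b-a)/2$. We have $\inner{\Theta Ey}{Ey}\le ab$ and $t^2/3\le e^2/2+(t+e)^2$. Therefore
\[
\|y\|_{\bar W}^2\le ab+\frac{e^2}2+\frac{t^2}3
\le\Big(\frac{a+b}2\Big)^2+(t+e)^2
\le\Big(\frac{a+b}2+|t+e|\Big)^2=\max\{a-t,\,b+t\}^2 .
\]
Thus the support function of $\Ec(\bar x,\bar W)$ is at most the maximum of those of $\Ec(x,W)$ and $\Ec(x',W')$, which proves the inclusion.

Next, $\Ec(x',W')\subset P'$ gives $\inner ud+\|Eu\|\le0$, so $\|E^{-1}d\|\ge1$. If $\theta$ is the largest eigenvalue of $\Theta$ on $X$, then
\begin{align*}
\frac{\det\bar W}{\sqrt{\det W\det W'}}
&=\frac{\det q(\Theta)}{\det\Theta}\Big(1+\frac1{12}\|E^{-1}d\|^2_{q(\Theta)^{-1}}\Big)
\ge\frac{q(\theta)+1/12}{\theta}\\
&=\frac34+\frac\theta8+\frac5{24\theta}\ge\frac34+\sqrt{\frac5{48}}>\exp(0.07).
\end{align*}
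Moreover, $\bar W\preccurlyeq\frac12(W+W')+\frac1{12}d\otimes d$ and $\|\bar x\|^2=\frac12(\|x\|^2+\|x'\|^2)-\frac14\|d\|^2$. It follows that
\[
\mu(P)\le\Phi(\bar x,\bar W)\le\frac{\mu(P)+\mu(P')}2+\frac1{200}-\frac{\|d\|^2}6-0.07 .
\]
Hence $\mu(P')-\mu(P)\ge0.13+\|d\|^2/3\ge(1+\|d\|)/10$.
\end{proof}

\section{A Recentered Tseng's Algorithm with Extrapolation from the Past and Error Terms}

We keep the forward-backward step of Tseng's algorithm, with an ordinary resolvent, and replace its last step by the computation of a center. The stepsize is then no longer restricted by the norm of the skew linear part.

\begin{theorem}\label{alg}
Let $A:\Hc\to2^{\Hc}$ be maximally monotone, let $S$ be bounded and linear with $S^*=-S$, and let $C$ be monotone and $\beta$-Lipschitzian. Let $R,\eps>0$ and $0\le\eta\le\eps/(32R)$, and let the errors $a_n,c_n\in\Hc$ have norm at most $\eta$. For an integer $K\ge1$, set $\rho=R/\sqrt K$, $\gamma=2\rho^2/\eps$, $x_0=z_0=0$, $P_0=\Hc$, and iterate
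\begin{equation}\label{scheme}
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma(Sx_n+Cz_n+a_n)\\
p_n=J_{\gamma A}y_n\\
u_n=\gamma^{-1}(y_n-p_n)+Sp_n+Cp_n+c_n\\
\text{if }\|x_n-z_n\|>\|x_n-p_n\|+\rho\ \text{ (null step)}\\
\qquad z_{n+1}=p_n,\quad P_{n+1}=P_n,\quad x_{n+1}=x_n\\
\text{otherwise (cutting step)}\\
\qquad z_{n+1}=z_n,\quad P_{n+1}=\{x\in P_n:\inner{u_n}{x-x_n}\le0\},\\
\qquad x_{n+1}\text{ is a center of }P_{n+1}.
\end{array}\right.
\end{equation}
Put $e_i(w)=\inner{u_i}{p_i-w}+\eta(\|p_i\|+R)$, and stop as soon as
\begin{equation}\label{stop}
\max_{\|w\|\le R}\ \min_{0\le i\le n}e_i(w)\le\eps .
\end{equation}
Then the following statements are true.
\begin{enumerate}[label=(\roman*)]
\item When \eqref{stop} holds, it yields an $\eps$-solution for $A+S+C$ on $\{w:\|w\|\le R\}$.
\item Let $\lambda>0$ and $K_\lambda=\max\{1,\,16\beta R^2/\eps,\,8\lambda R^2/\eps,\,\Lambda_S(\lambda)\}$. If $K\ge K_\lambda$, the algorithm stops within $31K$ iterations.
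\item If the algorithm is run for $K=1,2,4,\dots$, each time for at most $31K$ iterations, it stops after at most $124\inf_{\lambda>0}K_\lambda$ iterations in total.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The update $x_{n+1}=x_n-\gamma u_n$ with $z_n=x_n$ would give Tseng's algorithm. With $S=0$ and $z_n=p_{n-1}$ it would give the scheme of \cite{Tongnoi} in the identity metric. In \eqref{scheme}, $z_n$ is the origin or an earlier $p_i$, so each iteration needs only one new value of $C$.
\item The errors need not be summable. The term $a_n$ also covers a resolvent computed with a small residual in its defining inclusion. We do not treat errors added to the output of the resolvent.
\item Let $\Pi$ be the orthogonal projector onto the span of $u_0,\dots,u_n$. Replacing $(x,W)$ by $(\Pi x,\Pi W\Pi+\Id-\Pi)$ preserves $\Ec(x,W)\subset P_{n+1}$ and, by Fischer's determinant inequality, does not increase the cost. Both the cost and the constraints are convex in $(x,W^{1/2})$. A center is therefore found by solving a convex program with $O(n^2)$ variables to accuracy $1/200$. Neither this program nor \eqref{stop} evaluates any operator.
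\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{alg}]
The idea is that, as long as \eqref{stop} fails, $P_n$ contains an ellipsoid of small cost which is thin only in the dominant singular directions of $S$. Lemma \ref{cut} then bounds the number of steps.

(i) By the minimax theorem there are convex weights $\theta_i$, computable from the $e_i$, with $\sum_i\theta_ie_i(w)\le\eps$ whenever $\|w\|\le R$. Now use $u_i-c_i\in(A+S+C)p_i$ and $\inner{u_i-c_i}{p_i-w}\le e_i(w)$.

(ii) Since $\Lambda_S(\lambda)<+\infty$, Lemma \ref{sv}(i) shows that the spectrum of $|S|$ above $2\lambda$ consists of finitely many eigenvalues of finite multiplicity. Let $V$ be obtained by applying $s\mapsto\min\{1,4\lambda^2/s^2\}$ to $|S|$. As $SS^*=|S|^2$,
\[
V\in\mathcal W,\qquad V\preccurlyeq\Id,\qquad\|V^{1/2}S\|\le2\lambda,\qquad-\ln\det V\le2\Lambda_S(\lambda)\le2K .
\]
Replace each $M\in\{A,S,C\}$ by $x\mapsto(\gamma/\rho)M(\rho x)$, and rescale the other quantities accordingly. We may then assume that
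\[
\rho=\gamma=1,\quad\eps=2,\quad R=\sqrt K,\quad\beta\le\frac18,\quad\|V^{1/2}S\|\le\frac12,\quad\eta\le\frac1{16\sqrt K}.
\]
Suppose that \eqref{stop} fails at iteration $n$. Choose $w$ with $\|w\|^2\le K$ and $e_i(w)>2$ for all $i\le n$. Then $\Phi(w,V)\le3K$. We show by induction that $\Ec(w,V)\subset P_i$ for $0\le i\le n+1$.

Assume this for some $i\le n$, and let step $i$ be a cutting step, the other case being trivial. We have $\|x_i\|^2\le\mu(P_i)+1/200\le4K$. Put $d=x_i-p_i$ and $r=\|d\|$. Then $\eta(\|p_i\|+R)\le(3+r)/16$ and $\|p_i-z_i\|\le2r+1$. Consequently,
\[
u_i=d-Sd+\delta,\qquad\text{where}\quad\delta=Cp_i-Cz_i+c_i-a_i\quad\text{and}\quad\|\delta\|\le\frac{r+1}4 .
\]
Since $\inner{Sd}d=0$, we obtain
\[
\inner{u_i}{x_i-w}>2-\frac{3+r}{16}+r^2-\frac{r(r+1)}4,\qquad
\|u_i\|_V\le r+\frac r2+\frac{r+1}4 .
\]
Subtracting gives
\[
\inner{u_i}{x_i-w}-\|u_i\|_V>\frac{12r^2-33r+25}{16}>0 .
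\]
Thus $u_i\ne0$ and $\Ec(w,V)\subset P_{i+1}$, which completes the induction.

By Lemma \ref{cut}, the sum of $1+\|x_{i+1}-x_i\|$ over the cutting steps $i\le n$ is at most $10\mu(P_{n+1})\le30K$. The distance $\|x_i-z_i\|$ starts at $0$, decreases by more than $1$ in a null step, and increases by at most $\|x_{i+1}-x_i\|$ in a cutting step. Hence there are at most $\sum_{i\le n}\|x_{i+1}-x_i\|$ null steps. It follows that $n+1\le30K$, which proves (ii).

(iii) By (ii), the last run has $K\le2K_\lambda$ for every $\lambda$. All runs together take at most $62K$ iterations.
\end{proof}

\section{A Primal-Dual Solver for Composite Monotone Inclusions}

We now apply Theorem \ref{alg} to the monotone-plus-skew form of Problem 1 \cite{BAC,CP12}. From here on all evaluations are exact.

\begin{corollary}\label{pd}
In Problem 1, let $R,R',\eps>0$ and $T=RR'/\eps$. An $\eps$-solution for the operator in \eqref{KT} on $\{(x,v):\|x\|\le R,\ \|v\|\le R'\}$ can be computed in at most
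\begin{equation}\label{upper}
4000\Big(1+\frac{\beta R^2}\eps+\Nc_L(T)\Big)
\end{equation}
iterations. Apart from one initial value of $C$, each iteration uses one ordinary resolvent of $A$, one of $B^{-1}$, one value of $C$, and two products with each of $L$ and $L^*$. The only parameters needed are $R$, $R'$ and $\eps$.
\end{corollary}

\begin{proof}
On $\Hc\oplus\Gc$ define
\begin{gather*}
\mathbf A(x,v)=RA(Rx)\times R'B^{-1}(R'v),\\
\mathbf S(x,v)=RR'(L^*v,-Lx),\qquad\mathbf C(x,v)=(RC(Rx),0).
\end{gather*}
The operator $\mathbf A$ is maximally monotone, with
\[
J_{\gamma\mathbf A}(x,v)=\big(R^{-1}J_{\gamma R^2A}(Rx),\ R'^{-1}J_{\gamma R'^2B^{-1}}(R'v)\big).
\]
The operator $\mathbf S$ is skew, and $\mathbf C$ is monotone and $\beta R^2$-Lipschitzian. By Lemma \ref{sv}(i), $s_{2j}(\mathbf S)\le s_{2j-1}(\mathbf S)\le RR's_j(L)$, so $\Lambda_{\mathbf S}(RR'\lambda)\le2\Lambda_L(\lambda)$. Apply Theorem \ref{alg}(iii) with radius $\sqrt2$ and $\eta=0$. For every $\lambda>0$, the number of iterations is at most
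\[
124\max\{1,\ 32\beta R^2/\eps,\ 16\lambda T,\ 2\Lambda_L(\lambda)\},
\]
which gives \eqref{upper}. The map $(x,v)\mapsto(Rx,R'v)$ turns the output into the required $\eps$-solution.
\end{proof}

Sums $\sum_iL_i^*B_iL_i$ are included by taking $L=(L_1,\dots,L_m)$ and $B=B_1\times\dots\times B_m$.

\section{Optimal Primal-Dual Splitting for Convex Optimization}

For the lower bound we allow much more than variable metric resolvents.

\begin{definition}\label{call}
In a \emph{call} to $\varphi\in\{f,g\}$, a method submits any maximally monotone and strongly monotone operator $Q$. It receives a triple $(p,u,\varphi(p))$ with
\[
u\in\partial\varphi(p),\qquad-u\in Qp,
\]
or is told that none exists. A \emph{deterministic method} chooses each call, and its output, as a function of $L,R,R',\eps$ and the earlier answers. It must succeed whichever admissible answers it receives.
\end{definition}

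Let $U$ be any positive invertible self-adjoint operator. The choice $Q=U^{-1}(\cdot-y)$ returns $p=J_{U\partial\varphi}y$, and $Q=U\cdot-y$ returns $u=J_{U\partial\varphi^*}y$. In both cases the answer is unique. The normal cone $Q=N_{\{y\}}$ returns the value and a subgradient at $y$. Bregman proximal steps and warped resolvents \cite{BuiC} with strongly monotone kernels are calls as well.

\begin{theorem}\label{main}
Fix $L$ and $R,R',\eps>0$, and put $T=RR'/\eps$.
\begin{enumerate}[label=(\roman*)]
\item The algorithm of Corollary \ref{pd}, with $A=\partial f$, $B=\partial g$ and $C=\nabla h$, solves Problem 2 within the number of iterations \eqref{upper}.
\item If a deterministic method solves every instance of Problem 2 with this $L$ and with $h=0$ in at most $N$ calls, then
\[
\Nc_L(T)\le2218\,(N+1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
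\item Part (ii) covers the error-free primal-dual schemes of \cite{CV,Vu,Tongnoi}, applied to $f+g\circ L$, under every deterministic rule that chooses the metrics from $L$ and the past answers. No bound on the metrics or on their variation is assumed.
\item It is essential that both functions are unknown. If $g$ were known, a single call to $f$ with $Q=\partial(g\circ L)+\delta\,\Id$ and a small $\delta>0$ would suffice. We make no claim about randomized methods.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\mathcal L(x,v)=f(x)+h(x)+\inner{Lx}v-g^*(v)$. If $\mathbf u$ is a value of the operator in \eqref{KT} at $(p,q)$, the subgradient inequalities give
\[
\mathcal L(p,v)-\mathcal L(x,q)\le\inner{\mathbf u}{(p,q)-(x,v)}\qquad(x\in\operatorname{dom}f,\ v\in\operatorname{dom}g^*).
\]
Let $(\bar p,\bar q)$ be the $\eps$-solution, and let $\bar x$ be a minimizer of $F$ with $\|\bar x\|\le R$. Every $v\in\operatorname{dom}g^*$ has norm at most $R'$. Averaging therefore gives $\mathcal L(\bar p,v)\le\mathcal L(\bar x,\bar q)+\eps\le F(\bar x)+\eps$. The supremum of the left-hand side over $v$ is $F(\bar p)$.
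\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Step 1 treats the largest singular value by bisection. In Steps 2 to 6, an adversary keeps a candidate minimizer and a candidate separating affine function, each surrounded by an ellipsoid of alternatives. It answers each call at the cost of a bounded factor in the volumes of these ellipsoids. It can continue until the logarithms of the volumes have dropped by an amount of order $\Lambda_L$.

We may assume that the method makes exactly $N$ calls. After it outputs $\hat x$, we append a call number $N+1$ to $g$, with $Q=N_{\{L\hat x\}}$. All functions below are convex and Lipschitzian, so every call has an answer by Lemma \ref{cvx}(i).

\medskip
\emph{Step 1: we show that}
\begin{equation}\label{onedim}
T\|L\|\le2^{8N+9}.
\end{equation}
Choose a unit vector $e$ with $s=\|Le\|\ge\|L\|/2$, and put $\chi(y)=\inner y{Le}/(Rs^2)$. We use
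\[
f=sRR'\,\varphi_-\circ\chi\circ L,\qquad g=sRR'\,\varphi_+\circ\chi,
\]
where $\varphi_\pm:\R\to\R$ are convex, continuously differentiable and $1$-Lipschitzian. We maintain an interval $I=(c-r,c+r)\subset(-1,1)$ with three properties: $\varphi_\pm''=1$ on $I$, $\varphi_+'(c)+\varphi_-'(c)=0$, and no answer so far has used an argument in $I$. Initially $I=(-1,1)$, and $\varphi_\pm'$ is the projection onto $[-1,1]$.

Let $\zeta_0(t)=\max\{0,\frac18-\operatorname{dist}(t,[0,\frac18])\}$ and $\zeta(t)=\zeta_0(t-\frac12)-\zeta_0(t)$. The function $\zeta$ is $1$-Lipschitzian, is supported in $(-1,1)$, has integral zero, and equals $-\frac18$ on $[0,\frac18]$.

Answer a call with the current function, and let $t_0$ be the argument of $\varphi_\pm$ at the answer. Suppose that $t_0\le c$; the other case is its mirror image. Add $t\mapsto\int_{-\infty}^tr\,\zeta((t'-c)/r)\,dt'$ to the one of $\varphi_\pm$ that was \emph{not} called. That function stays convex and is unchanged outside $I$. So it stays $1$-Lipschitzian, and all answers remain admissible. The three properties now hold for the interval $(c,c+r/8)$, whose radius is $r/16$.

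After $N+1$ calls, the point $Rce$ minimizes $F$ and $\chi(L\hat x)\notin I$. Hence $\eps\ge sRR'r^2=sRR'\,256^{-N-1}$, which gives \eqref{onedim}.

\medskip
\emph{Step 2: the state of the adversary.}
Let $\rho=R/\sqrt{N+1}$ and $\rho'=R'/\sqrt{N+1}$. Replace $f$, $g$ and $L$ by $f(\rho\,\cdot)/\eps$, $g(\eps\,\cdot/\rho')/\eps$ and $\rho\rho'L/\eps$. This maps calls to calls and preserves $\Nc_L(T)$ and $T\|L\|$. We may therefore assume that
\[
\eps=1,\qquad R=R'=\sqrt{N+1},\qquad\|L\|\le2^{8N+9}.
\]
Fix a finite-dimensional subspace $X\subset\Hc$, and put $Y=L(X)$ and $\alpha=2^{-11}$. We shall prove that
\begin{equation}\label{goal}
\Lambda_{L|_X}(1/\alpha)\le170N .
\end{equation}
By \eqref{maxmin}, taking the supremum over $X$ gives $\Lambda_L(1/\alpha)\le170N$. Then $\Nc_L(T)\le2048(N+1)+170N$, as required.

Identify $(v,r)\in Y\times\R$ with the affine function $\ell=\inner v\cdot+r$ on $\Gc$. For $\xi=(z,t)\in X\times\R$, put $b(\xi,\ell)=\ell(Lz)-t$. The adversary keeps a pair $(\xi,\ell)$, initially $(0,0)$. For each call already answered it also keeps a record $(\tau_i,y_i,\ell_i)\in\{\pm1\}\times\Gc\times(Y\times\R)$, with the following meaning.
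\begin{itemize}
\item For a call to $g$, $\tau_i=1$. The answer was the point $y_i$, with the value and slope of $\ell_i$ there.
\item For a call to $f$, $\tau_i=-1$. The answer was a point $p_i$ with $Lp_i=y_i$, with the value and slope of $-\ell_i\circ L$ there.
\end{itemize}
Each record defines two nonconstant affine functions,
\[
\phi_i(\xi')=-\tau_i\,b(\xi',\ell_i),\qquad
\psi_i(\ell')=\tau_i\big(\ell_i(y_i)-\ell'(y_i)\big)-1 .
\]
We maintain the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $\tau_i\ell_j(y_i)\le\tau_i\ell_i(y_i)$ whenever $\tau_j=\tau_i$;
\item $b(\xi,\ell)=0$, and $\phi_i(\xi)>0$ and $\psi_i(\ell)>0$ for every $i$;
\item after $n$ answers, $\|z\|^2\le n/16$, $\|v\|^2\le n/16$, and the slope of each $\ell_i$ has norm at most $R'$.
\end{enumerate}

These conditions cannot hold after $N+1$ answers. Indeed, if they did, define
\[
G_\tau=\max\big(\{\tau\ell\}\cup\{\tau\ell_i:\tau_i=\tau\}\big),\qquad g=G_1,\qquad f=G_{-1}\circ L .
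\]
By (a) and (b), $\tau_i\ell_i$ attains the maximum defining $G_{\tau_i}$ at $y_i$, so all answers are admissible for $f$ and $g$. Clearly $F\ge0$. By (b), $G_\tau(Lz)=\tau t$, so $F(z)=0$. By (c), this is an instance of Problem 2. But the last record has $y_{N+1}=L\hat x$, and so
\[
F(\hat x)\ge\ell_{N+1}(L\hat x)-\ell(L\hat x)>1,
\]
contrary to the assumption on the method.

\medskip
\emph{Step 3: local norms.}
The adversary also keeps operators $D\succcurlyeq\Id$ on $X\times\R$ and $D'\succcurlyeq\Id$ on $Y\times\R$, initially equal to $\Id$. Put
\[
H=D+\sum_i\frac{\nabla\phi_i\otimes\nabla\phi_i}{\phi_i(\xi)^2},\qquad
H'=D'+\sum_i\frac{\nabla\psi_i\otimes\nabla\psi_i}{\psi_i(\ell)^2}.
\]
We write $a=(a_z,a_t)$ for increments of $\xi$ and $m=(m_v,m_r)$ for increments of $\ell$. By the definition of $H$ and $H'$,
\begin{equation}\label{dikin}
\|a\|_H<1\ \Rightarrow\ \phi_i(\xi+a)>0,\qquad
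\|m\|_{H'}<1\ \Rightarrow\ \psi_i(\ell+m)>0 .
\end{equation}
Since $b(\xi,\ell)=0$, we have
\begin{equation}\label{expand}
b(\xi+a,\ell+m)=b_1(a)+b_2(m)+\pi(a,m),
\end{equation}
where $b_1(a)=\inner v{La_z}-a_t$, $b_2(m)=m(Lz)$ and $\pi(a,m)=\inner{La_z}{m_v}$. Let $\sigma$ be the largest of the norms of these three forms with respect to $\|\cdot\|_H$ and $\|\cdot\|_{H'}$. Initially $\sigma=\max\{1,\|L|_X\|\}\le2^{8N+9}$.

Put $\omega_i=\|\nabla\phi_i\|^2_{H^{-1}}/\phi_i(\xi)^2\in[0,1]$. Let $X_0$ be the subspace of increments $a$ such that
\begin{equation}\label{X0}
b_1(a)=0,\qquad\inner z{a_z}=0,\qquad\sum_i\omega_i\frac{\inner{\nabla\phi_i}a}{\phi_i(\xi)}=0 .
\end{equation}
Define $Y_0\subset Y\times\R$ in the same way from $b_2$, $v$, $\psi_i$ and $H'$. Both subspaces have codimension at most $3$.

Let $\sigma_2$ be the second singular value of $\pi$ on $X_0\times Y_0$ in the local norms, with $\sigma_2=0$ if either dimension is less than $2$. As long as $\sigma\ge1/\alpha$, the adversary makes an \emph{idle move} if $\sigma_2<\sigma/8$, and an \emph{answering move} otherwise.

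\medskip
\emph{Step 4: an idle move at least halves $\sigma$, and raises each of $\ln\det H$ and $\ln\det H'$ by at most $17$.}
Since $\sigma_2<\sigma/8$, there is a subspace $X_1\subset X_0$, of codimension at most $4$ in $X\times\R$, such that $\pi$ has norm at most $\sigma/8$ on $X_1\times Y_0$. Decompose $a=a'+a''$, where $a'\in X_1$ and $a''$ is $H$-orthogonal to $X_1$. Decompose $m=m'+m''$ likewise with respect to $Y_0$ and $H'$. Add the quadratic form $63\|a''\|_H^2$ to $D$ and the form $63\|m''\|_{H'}^2$ to $D'$. Nothing else changes.

Each determinant grows by a factor of at most $64^4<\exp(17)$. On the new unit balls, $a''$ and $m''$ have old norm at most $1/8$. Thus $|b_1(a)|\le\sigma/8$, $|b_2(m)|\le\sigma/8$, and
\[
|\pi(a,m)|\le|\pi(a',m')|+|\pi(a',m'')|+|\pi(a'',m)|\le3\sigma/8 .
\]

\medskip
\emph{Step 5: an answering move answers the next call, preserves (a)--(c), at most doubles $\sigma$, and raises each of $\ln\det H$ and $\ln\det H'$ by at most $17$.}
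By scaling the first two pairs of singular vectors, we find $a_1,a_2\in X_0$ and $m_1,m_2\in Y_0$, all of local norm at most $1/8$, such that
\[
\pi(a_1,m_1)=\pi(a_2,m_2)=\frac\sigma{512}=4\alpha\sigma,\qquad\pi(a_1,m_2)=\pi(a_2,m_1)=0 .
\]
Let $\tau$ be the sign of the call. Let $\mathcal C$ be the convex hull of the \emph{old} functions $\ell_i$ with $\tau_i=\tau$ and of the \emph{trial} functions
\[
\ell+m_1+m+\tau,\qquad\|m\|_{H'}\le\alpha,
\]
where $\tau$ is added as a constant function. Put $G=\max_{\ell'\in\mathcal C}\tau\ell'$. Answer the call as if $g=G$ when $\tau=1$, and as if $f=G\circ L$ when $\tau=-1$. By Lemma \ref{cvx}(ii), the answer is described by a record $(\tau,y,\ell_*)$ with $\ell_*\in\mathcal C$ and $\tau\ell_*(y)=G(y)$. Let $\phi_*$ and $\psi_*$ be its two affine functions. Choose $\kappa\in\{\pm1\}$ with $\kappa\tau m_2(y)\le0$, and move to
\[
\xi^+=\xi+\Delta,\quad\text{where }\Delta=-\tau(a_1-\kappa a_2),\qquad\text{and}\qquad\ell^+=\ell+m_1+\kappa m_2 .
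\]
Both increments have local norm at most $1/4$. The operators $D$ and $D'$ are not changed.

\emph{Condition (a).} At the new point $y$ it holds because $\ell_*$ attains the maximum. At an old point $y_i$ with $\tau_i=\tau$, consider the inequality $\tau\ell'(y_i)\le\tau\ell_i(y_i)$. It holds for old functions $\ell'$ by (a). For a trial function it reads $\psi_i(\ell+m_1+m)\ge0$, which follows from \eqref{dikin}. By convexity it holds for $\ell'=\ell_*$.

\emph{Condition (b).} By \eqref{expand}, $b(\xi^+,\ell^+)=-\tau\pi(a_1-\kappa a_2,m_1+\kappa m_2)=0$. The old inequalities persist by \eqref{dikin}. For the new record we prove the stronger statement
\begin{equation}\label{robust}
\phi_*(\xi^++a)\ge0\ \text{ if }\|a\|_H\le\alpha,\qquad
\psi_*(\ell^++m)\ge0\ \text{ if }\|m\|_{H'}\le\alpha .
\end{equation}
The second inequality follows from the choice of $\kappa$:
\[
\tau\ell_*(y)=G(y)\ge\tau(\ell+m_1+m)(y)+1\ge\tau(\ell^++m)(y)+1 .
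\]
For the first, it suffices to check that $-\tau b(\xi^++a,\ell')\ge0$ for all old and trial functions $\ell'$. For old functions this is \eqref{dikin}. For a trial function, \eqref{expand} gives
\begin{align*}
-\tau b(\xi^++a,\ell')
&=4\alpha\sigma-1-\tau\big[b_1(a)+b_2(m)+\pi(\Delta,m)+\pi(a,m_1+m)\big]\\
&\ge4\alpha\sigma-1-3\alpha\sigma\ge0 .
\end{align*}
This proves \eqref{robust}. In particular,
\begin{equation}\label{lev}
\phi_*(\xi^+)\ge\alpha\|\nabla\phi_*\|_{H^{-1}}>0,\qquad
\psi_*(\ell^+)\ge\alpha\|\nabla\psi_*\|_{H'^{-1}}>0 .
\end{equation}

\emph{Condition (c).} Since $H,H'\succcurlyeq\Id$, the increments of $z$ and $v$ have norm at most $1/4$. By \eqref{X0} and its analogue for $Y_0$, they are orthogonal to $z$ and $v$ respectively. So $\|z\|^2$ and $\|v\|^2$ grow by at most $1/16$. The trial functions have slopes of norm at most $\sqrt N/4+1/4\le R'$. The old ones have slopes of norm at most $R'$, and hence so does $\ell_*$.

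\emph{The determinants.} Put $t_i=\inner{\nabla\phi_i}\Delta/\phi_i(\xi)$ for the old records. Then $\sum_it_i^2\le\|\Delta\|_H^2\le1/16$, and $\sum_i\omega_it_i=0$ by \eqref{X0}. Let $\tilde H$ be formed like $H$, from the old records only, but at the point $\xi^+$. Then $\tilde H\succcurlyeq\frac{16}{25}H$. The function $\ln\det$ is concave, and $(1+t)^{-2}\le1-2t+5t^2$ for $|t|\le1/4$. Therefore
\[
\ln\det\tilde H-\ln\det H\le\tr\big(H^{-1}(\tilde H-H)\big)=\sum_i\omega_i\big((1+t_i)^{-2}-1\big)\le\frac5{16}.
\]
By \eqref{lev}, the rank-one term of the new record adds at most $\ln(1+\frac{25}{16}\alpha^{-2})<16$. The same argument applies to $H'$.

\emph{The new value of $\sigma$.} The form $b_1$ becomes $b_1+\pi(\cdot,\ell^+-\ell)$, the form $b_2$ becomes $b_2+\pi(\Delta,\cdot)$, and $\pi$ is unchanged. In the old local norms, all three have norm at most $5\sigma/4$. The new unit balls lie in $5/4$ times the old ones. Hence the new value of $\sigma$ is at most $25\sigma/16$.

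\medskip
\emph{Step 6: conclusion.}
By Step 2, there are at most $N$ answering moves. Just before the $k$-th idle move we have
\[
2^{11}\le\sigma\le2^{8N+9+N-(k-1)},
\]
so there are at most $9N$ idle moves. The process therefore reaches a state with $\sigma<1/\alpha$ after at most $10N$ moves. In this state, $\ln\det H\le170N$ and $\ln\det H'\le170N$.

Write $\pi(a,m)=\inner{Ma}m$, where $Ma=(La_z,0)$. The nonzero singular values of $M$ are those of $L|_X$. By the definition of $\sigma$, $M=H'^{1/2}M_0H^{1/2}$ with $\|M_0\|\le\sigma<1/\alpha$. Since $H,H'\succcurlyeq\Id$, Lemma \ref{sv}(ii) gives, for every $k$,
\[
\prod_{j\le k}\alpha\,s_j(L|_X)\le\sqrt{\det H\det H'}\le\exp(170N).
\]
Taking for $k$ the number of singular values larger than $1/\alpha$ yields \eqref{goal}.
\end{proof}

\begin{corollary}\label{rates}
Consider Problem 2 with $h=0$. Let $N_*$ be the least worst-case number of calls of a deterministic method, either with arbitrary calls or with ordinary proximal evaluations only. In both cases $1+N_*\asymp1+\Nc_L(T)$, with absolute constants. In particular:
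\begin{enumerate}[label=(\roman*)]
\item $N_*=o(T)$ as $T\to+\infty$ if and only if $L$ is compact;
\item if $s_j(L)\asymp j^{-\alpha}$ for some $\alpha>0$, then $N_*\asymp T^{1/(1+\alpha)}$ as $T\to+\infty$;
\item if $\ln(1/s_j(L))\asymp j$ for large $j$, then $N_*\asymp\ln^2T$ as $T\to+\infty$;
\item if $L$ is the identity of $\R^d$, then $1+N_*\asymp1+d\ln(1+T/d)$, with absolute constants.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{main}. If $L$ is compact, then $\Lambda_L(\lambda)$ is finite for all $\lambda>0$, so $\Nc_L(T)=o(T)$. Otherwise $\Lambda_L(\lambda)=+\infty$ for $\lambda<s_\infty$, so $\Nc_L(T)\ge s_\infty T$. As $\lambda\to0$, we have $\Lambda_L(\lambda)\asymp\lambda^{-1/\alpha}$ in (ii) and $\Lambda_L(\lambda)\asymp\ln^2(1/\lambda)$ in (iii), and it remains to minimize in \eqref{defN}. In (iv), $\Nc_L(T)$ equals $T$ for $T\le d$ and $d+d\ln(T/d)$ for $T\ge d$.
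\end{proof}

\section{Consequences in Imaging}

The experiments in \cite{Tongnoi} minimize
\[
\|Gx-b\|_1+\nu\big(TV(x)+\|x\|^2\big)\qquad\text{subject to }0\le x\le1,
\]
where $G$ is a blur operator, $b$ is the observed image and $\nu>0$. We compare two ways of splitting this model. The comparison is theoretical, and we report no experiments.

First, take an $M\times M$ image with $M$ even, put $n=M^2$, and assume $\|G\|\le1$. Let $L=(G,\nabla)$, where $\nabla$ is the discrete gradient with Neumann boundary conditions, and include the constraint and the quadratic term in $f$. The eigenvalues of $\nabla^*\nabla$ are
\[
4\sin^2\frac{\pi i}{2M}+4\sin^2\frac{\pi j}{2M},\qquad0\le i,j<M .
\]
So $\|L\|\le3$, and at least $n/2$ singular values of $L$ are at least $\sqrt2$. Hence $\Nc_L(T)\asymp n\ln(1+T/n)$, which has order $T$ for $T\le n$. In this range, no deterministic choice of metrics improves the order of the classical guarantee over all $f$ and $g$. This is consistent with the experiments in \cite{Tongnoi}, but it is not a lower bound for the particular functions used there.

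Second, work in $L^2$ of the two-dimensional torus of area one, and let $G$ be convolution with a periodic Gaussian of standard deviation $\omega>0$. Take $L=G$ and $g=\|\cdot-b\|_{L^1}$, and include all other terms in $f$. Then we may take $R=R'=1$, and the singular values of $L$ are $\exp(-2\pi^2\omega^2|k|^2)$ for $k\in\mathbb Z^2$. Corollary \ref{rates}(iii) applies. Our algorithm therefore reaches accuracy $\eps$ in $O(\ln^2(1/\eps))$ iterations, with a constant depending only on $\omega$. Each iteration needs one exact constrained total variation denoising, one pointwise clipping, four applications of the blur, and the auxiliary programs of Section 3.

\end{document}
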